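# How many electrodes does a DeepONet need in Electrical Impedance Tomography? The sharp exponent in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abhishek and Strauss proved that a DeepONet can recover a conductivity from electrode measurements to any accuracy, provided that the number $M$ of electrodes is large enough. We determine how large it must be in dimension $d\ge3$. For every array of $M$ electrodes, of any shapes and positions, we construct two conductivities with $s$ bounded derivatives whose data are exactly equal and whose $L^2$ distance is at least $c(M^{1/(d-1)}\log M)^{-s}$. For $s>d/2+4$ we attain the error $CM^{-s/(d-1)}$, so the exponent is sharp. Counting the $M(M-1)/2$ measurements suggests the faster rate $M^{-2s/d}$, and we show that the linearized problem does attain that rate. The loss is therefore caused by nonlinearity, although it occurs at arbitrarily small contrast.

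## 1 Introduction

Electrical Impedance Tomography (EIT) images the conductivity of a body from currents and voltages on surface electrodes. The number of electrodes is a basic design parameter of an EIT system. It also fixes the input size of any network trained to perform the reconstruction.

Abhishek and Strauss [1] study a DeepONet whose encoder is the current-to-voltage matrix of $M$ electrodes. Their approximation theorem gives no rate in $M$. A natural guess comes from counting. An image at resolution $1/N$ has about $N^d$ unknowns, and the matrix has $M(M-1)/2$ independent entries. In three dimensions, about $N^{3/2}$ well-designed electrodes should then suffice. We show that, up to logarithms, $N^2$ are needed. Our contributions are the following.

1. We prove the lower bound $c(M^{1/(d-1)}\log M)^{-s}$ for every electrode array and every reconstruction method, with noise-free data (Theorem 1).
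2. We construct an array and a DeepONet with error $CM^{-s/(d-1)}$ when $s>d/2+4$ (Theorem 2).
3. We construct an array that resolves the linearized problem at the rate $M^{-2s/d}$ (Theorem 3).

### 1.1 Mathematical preliminaries and background

Let $d\ge3$. Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain with connected boundary, and let $\Omega'\subset\Omega$ be compact with nonempty interior. Write $\|h\|_s=\max_{|\alpha|\le s}\|\partial^\alpha h\|_\infty$. For a set $D$, write $\|F\|_D$ for the $L^2(D)$ norm. The ball $B(0,r)$ is denoted by $B_r$. For an integer $s\ge1$ and any $a>0$, the admissible conductivities are
$$\Gamma^s=\{\gamma:\ \|\gamma-1\|_s\le a,\ \ \gamma\ge\tfrac12,\ \ \gamma=1\text{ in }\Omega\setminus\Omega'\}.$$
The Neumann-to-Dirichlet operator of $\nabla\cdot(\gamma\nabla u)=0$ is $\Lambda_\gamma$.

**Definition 1.** An *$M$-channel device* consists of a space $\mathcal I\subset H^{-1/2}(\partial\Omega)$ of mean-free currents, with $1\le\dim\mathcal I\le M$, and a bounded, symmetric, nonnegative form $b$ on $H^1(\Omega)/\mathbb R$ that depends only on boundary traces. For $g\in\mathcal I$, the potential $u=u^g_\gamma$ solves
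$$\int_\Omega\gamma\nabla u\cdot\nabla v+b(u,v)=\langle g,v\rangle\qquad\text{for all }v\in H^1(\Omega).\tag{1}$$
The data are the symmetric form $R_\gamma(g,g')=\langle g',u^g_\gamma\rangle$ on $\mathcal I$.

For $b=0$, the data are the matrix of $\Lambda_\gamma$ on $M$ arbitrary current patterns.

The complete electrode model (CEM) [20] is also covered. It has disjoint, open, connected electrodes $E_m\subset\partial\Omega$ with contact impedances $z_m>0$. For currents $I_m$ summing to zero, the potentials $(u,U)$ satisfy
$$\int_\Omega\gamma\nabla u\cdot\nabla v+\sum_m z_m^{-1}\int_{E_m}(u-U_m)(v-V_m)=\sum_m I_mV_m\qquad\text{for all }(v,V).$$
Let $\bar u_m$ be the mean of $u$ on $E_m$. Taking $v=0$ gives $U_m=\bar u_m+z_mI_m/|E_m|$. Taking $V_m=\bar v_m$ gives (1) with
$$b(u,v)=\sum_mz_m^{-1}\int_{E_m}(u-\bar u_m)(v-\bar v_m),\qquad g=g_I=\sum_m\frac{I_m}{|E_m|}\mathbf 1_{E_m}.$$
Thus the CEM matrix $I\mapsto U$ differs from $R_\gamma$ by a term independent of $\gamma$.

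For $F\in L^2(\Omega)^d$, put $G_\gamma F=\nabla w$, where $w$ solves (1) with right side $\int F\cdot\nabla v$. The operator $G_\gamma$ is self-adjoint, with norm at most $1/\inf\gamma$. Subtracting weak formulations gives
$$\nabla u^g_{\gamma+h}=\nabla u^g_\gamma-G_{\gamma+h}(h\nabla u^g_\gamma),\qquad G_{\gamma+h}-G_\gamma=-G_{\gamma+h}\,h\,G_\gamma,\tag{2}$$
$$(R_{\gamma+h}-R_\gamma)(g,g')=-\int h\,\nabla u^g_{\gamma+h}\cdot\nabla u^{g'}_\gamma.\tag{3}$$
In particular, the derivative of the data is $R'_\gamma[h](g,g')=-\int h\nabla u^g_\gamma\cdot\nabla u^{g'}_\gamma$.

### 1.2 Related research

Finitely many measurements determine a conductivity in a known finite-dimensional family. See Harrach [12] for the CEM, Alberti and Santacesaria [2] for the continuum model, and [23] for recent quantitative sufficient conditions. The approximation of continuum data by small electrodes is studied in [10, 11]. Approximation theorems for learned inversion appear in [1, 7, 14, 22], several of them based on the error decomposition of [15].

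The closest negative result is due to Chesnel, Hyvönen and Staboulis [8]. They construct perturbations invisible to given point electrodes by a fixed point argument, starting from the linear independence of products of gradients. Our last step follows their scheme. To obtain a rate, we need quantitative independence for an arbitrary device. Independence can fail at $\gamma=1$, so we build a background at which it holds.

Mandache's examples [17] have exponentially close data, but not equal data, so they do not limit recovery from exact measurements. Singular value and entropy counts for the forward map are given in [19]. For exact data, the Borsuk–Ulam argument of nonlinear width theory [9] gives the lower bound $cM^{-2s/d}$. That is the best bound for arbitrary arrays that we know of. The exponents $2/d$ and $1/(d-1)$ agree only when $d=2$.

We use several familiar tools. Radial structures with prescribed low-order response appear in near-cloaking [5]. Lemma 1 uses the sign functions of the Hobby–Rice theorem [13]. Lemma 3 uses the net and small-ball argument for rectangular random matrices [16]. Section 5 uses limits of exponentials as in [6].

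## 2 The Learning Problem for EIT

As in [1], a DeepONet is a composition $\mathcal R\circ\mathcal A\circ\mathcal E$ of three maps.

- The *encoder* $\mathcal E$ sends $\Lambda_\gamma-\Lambda_1$ to the electrode data $R_\gamma-R_1$.
- The *approximator* $\mathcal A:\mathbb R^{M\times M}\to\mathbb R^P$ is a neural network.
- The *reconstructor* is $\mathcal R(\alpha)=\tau_0+\sum_{j=1}^P\alpha_j\tau_j$, where the $\tau_j$ are trunk networks.

Its error is
$$\sup_{\gamma\in\Gamma^s}\|\mathcal R\circ\mathcal A(R_\gamma-R_1)-\gamma\|_\Omega.$$
If $R_{\gamma_0}=R_{\gamma_1}$, this is at least $\frac12\|\gamma_0-\gamma_1\|_\Omega$, whatever the size, depth and activation of the networks. We omit the link function of [1], which is bi-Lipschitz on bounded ranges and changes only constants.

In [1] the conductivities lie in a fixed finite-dimensional piecewise analytic family, on which $M$ may depend. We ask which rate can be guaranteed from smoothness alone.

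## 3 Main Lower Bound

**Theorem 1.** *There is $c=c(d,s,a,\Omega')>0$ with the following property. For every $M\ge2$ and every $M$-channel device, there are smooth $\gamma_0,\gamma_1\in\Gamma^s$ such that*
$$R_{\gamma_0}=R_{\gamma_1}\qquad\text{and}\qquad\|\gamma_0-\gamma_1\|_\Omega\ge c\,\big(M^{1/(d-1)}\log M\big)^{-s}.$$

*Proof.* After a translation and a dilation, which changes $a$ by a fixed factor, we may assume $B_7\subset\Omega'$. Put
$$N=\lceil C_0M^{1/(d-1)}\rceil,$$
where $C_0=C_0(d,s,a)$ is large. All other constants denoted by $C$ in this section depend only on $d$ and $s$.

The conductivities are assembled from three pieces with disjoint supports.

- An inclusion near $3e_1$ can change sign with almost no effect on the data (§3.1).
- Weak scatterers in $5<|x|<6$ ensure that every potential generated by the device is controlled by its Taylor polynomial of degree $N$ at the origin (§3.2).
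- A small structure at the origin then makes the derivative of the data surjective, with a right inverse of norm at most $N^{CN}$ (§3.3).

In §3.4 we use the third piece to cancel the effect of the sign change exactly.

### 3.1 A nearly invisible change

**Lemma 1.** *For every integer $m\ge1$ there is a radial $k\in C_c^\infty(B_{1/2})$ with $\|k\|_s\le\min(a/2,1/8)$ and $\|k\|_{B_1}\ge cm^{-s}$, such that*
$$\Big|\int_{B_1}2k\,\nabla v_+\cdot\nabla v_-\Big|\le4^{-m}\|\nabla v_+\|_{B_1}\|\nabla v_-\|_{B_1}$$
*whenever $v_\pm\in H^1(B_1)$ solve $\nabla\cdot((1\pm k)\nabla v_\pm)=0$.*

*Proof.* Take $2m$ disjoint radial bumps $\phi_j$ in $1/4<|x|<1/2$, each of width $1/(8m)$ and height $cm^{-s}$.

Given $y\in S^m\subset\mathbb R^{m+1}$, divide $[0,1]$ into consecutive intervals of lengths $y_i^2$. Consider the function equal to $\operatorname{sign}y_i$ on the $i$th interval, and let $t_j(y)$ be its mean on $[\frac{j-1}{2m},\frac j{2m}]$. The map $t$ is odd and continuous, and at least $m$ of its coordinates equal $\pm1$. Hence $k_y=\sum_jt_j(y)\phi_j$ satisfies both norm bounds.

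Let $\mu_j(\sigma)$ be the Dirichlet-to-Neumann eigenvalue of a radial conductivity $\sigma$ in $B_1$ on spherical harmonics of degree $j$. By the Borsuk–Ulam theorem, some $k=k_y$ has $\mu_j(1+k)=\mu_j(1-k)$ for $1\le j\le m$.

Let $Y$ be a homogeneous harmonic polynomial of degree $j$, normalized in $L^2(\partial B_1)$. The Dirichlet principle and its dual give
$$\int\frac{\sigma-1}{\sigma}|\nabla Y|^2\le\mu_j(\sigma)-j\le\int(\sigma-1)|\nabla Y|^2.$$
Therefore $|\mu_j(1\pm k)-j|\le j4^{-j}/7$, and so $|\mu_j(1+k)-\mu_j(1-k)|\le j4^{-m}$ for all $j$.

The integral in the lemma is the difference of the two Dirichlet-to-Neumann forms, evaluated on the traces of $v_\pm$. The spherical harmonic components $v_j$ of the trace of any $v\in H^1(B_1)$ satisfy $\sum_j j\|v_j\|^2_{\partial B_1}\le\|\nabla v\|^2_{B_1}$. Cauchy–Schwarz finishes the proof. ∎

Translate $k$ so that it is centered at $3e_1$, and put $\sigma=1+k$. We choose $m$ in §3.4. No constant in §3.2 or §3.3 depends on it.

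### 3.2 Reducing the frequency of the device

Let $\mathcal H_N$ be the space of harmonic polynomials of degree at most $N$ that vanish at $0$. Its dimension is at least $cN^{d-1}$. Let $\Pi$ denote restriction of a vector field to $B_1$, followed by orthogonal projection onto $\nabla\mathcal H_N$.

**Proposition 1.** *There is $\gamma_*$ with $\gamma_*-\sigma\in C_c^\infty(\{5<|x|<6\})$ and $\|\gamma_*-\sigma\|_s\le Ce^{-N}$, such that*
$$\|\Pi\nabla u^g_{\gamma_*}\|\ge N^{-CN}\|\nabla u^g_{\gamma_*}\|_{B_4}\qquad\text{for all }g\in\mathcal I.\tag{4}$$

We first show that one small scatterer can radiate toward the origin in $3M$ independent ways.

**Lemma 2.** *There is $c_1=c_1(d)>0$ with the following property. Let $5\le|x|\le6$ and $0<\ell\le1/4$. Let $F$ be a vector field with $|F-e|\le c_1/N$ on $B(x,\ell)$, for some unit vector $e$. Then on some finite-dimensional subspace of $C_c^\infty(B(x,\ell))$, with the $H^{s+2d}$ norm, the map $h\mapsto\Pi G_\sigma(hF)$ has at least $3M$ singular values that are at least $\ell^{CN}$.*

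*Proof.* For $Y\in\mathcal H_N$ with $\|\nabla Y\|_{B_1}=1$, put $\nabla w=G_\sigma(\mathbf 1_{B_1}\nabla Y)$. Then $\|\nabla w\|_\Omega\le2$, and $w$ is harmonic in the connected open set $B_7\setminus(\overline{B_1}\cup\overline{B(3e_1,1/2)})$.

Take $\chi\in C_c^\infty(B_2)$ equal to $1$ on $B_{3/2}$. We have $\int\nabla w\cdot\nabla(\chi Y)=1$ and $\int\nabla Y\cdot\nabla(\chi w)=0$. Subtracting and using Poincaré's inequality,
$$1=\int\nabla\chi\cdot(Y\nabla w-w\nabla Y)\le C2^N\|\nabla w\|_{B_2\setminus B_{3/2}}.$$
A chain of three-ball inequalities [4] bounds the last norm by $C\|\nabla w\|_{B(x,1/4)}^\vartheta$, with $\vartheta=\vartheta(d)>0$. Hence $\|\nabla w\|_{B(x,1/4)}\ge e^{-CN}$.

Expand $w=\sum_j w_j$ in homogeneous harmonic polynomials about $x$, and put $a_j=\|\nabla w_j\|_{B(x,1/2)}$. Then $\sum a_j^2\le4$ and $\sum4^{-j}a_j^2\ge e^{-CN}$. So $a_j\ge e^{-CN}$ for some $j\le CN$.

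Let $\phi\in C_c^\infty(B(x,\ell))$ be a rescaled radial cutoff with $0\le\phi\le1$ and $\phi=1$ on $B(x,\ell/2)$. Write $\|\cdot\|_\phi$ for the $L^2$ norm with weight $\phi$. Different degrees remain orthogonal, and
$$\ell^{2j-2+d}a_j^2\le\|\nabla w_j\|_\phi^2\le\ell^ja_j^2.$$
Thus $\|\nabla w\|_\phi^2\ge\ell^{CN}$. Moreover, for some $n_1\le CN$ depending only on $d$ and $N$, the degrees $j\le n_1$ carry at least half of $\|\nabla w\|_\phi^2$.

Let $\mathcal W\subset\mathcal H_N$ be the subspace on which each $w_j$, $1\le j\le n_1$, is orthogonal to the harmonic polynomials of degree $j$ annihilated by $\partial_e$. Those are harmonic polynomials in $d-1$ variables, so $\mathcal W$ has codimension at most $CN^{d-2}$. For large $C_0$ we get $\dim\mathcal W\ge3M$.

For $Y\in\mathcal W$, Lemma 5 in the Appendix gives $\|\partial_ew\|_\phi^2\ge\|\nabla w\|_\phi^2/(2n_1)$. Choose $c_1$ so that $c_1/N\le1/(4n_1)$, and take $h=\phi\,\partial_ew$. Then
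$$\langle\Pi G_\sigma(hF),\nabla Y\rangle=\int hF\cdot\nabla w\ge\frac{\|\nabla w\|_\phi^2}{4n_1},\qquad\|h\|_{H^{s+2d}}\le C\ell^{-s-2d}.$$
These functions $h$ span a finite-dimensional space. The adjoint of our map on that space is bounded below by $\ell^{CN}$ on $\nabla\mathcal W$. ∎

The embedding $H_0^{s+2d}(B_6)\to H^{s+d}(B_6)$ is Hilbert–Schmidt, and the latter norm controls $\|\cdot\|_s$. So there is $C_*$ such that a standard Gaussian vector $h$ in any finite-dimensional subspace of $H_0^{s+2d}(B_6)$ satisfies $\|h\|_s\le C_*/2$ with probability at least $1/2$.

Call $\gamma$ *$(\delta,r)$-good* if $\gamma-\sigma\in C_c^\infty(\{r<|x|<6\})$, $\|\gamma-\sigma\|_s\le C_*\delta$, and
$$\|\nabla u_\gamma^g\|_{B_1}\ge\delta^2\|\nabla u^g_\gamma\|_{B_r}\qquad\text{for all }g\in\mathcal I.\tag{5}$$

**Lemma 3.** *There is $C_1$ with the following property. Let $\gamma$ be $(e^{-\lambda},r)$-good, where $\lambda\ge N$ and $11/2\le r\le6$. Suppose that $\lambda':=C_1N\log\lambda\le\lambda/2$. Then there is an $(e^{-\lambda'},r-1/\lambda)$-good conductivity $\gamma'$. For $\gamma'$, the left side of (5) may be replaced by $\|\Pi\nabla u^g_{\gamma'}\|$.*

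*Proof.* Put $r_0=r-1/(2\lambda)$, $\varepsilon=\lambda^{-3}$ and $\delta'=e^{-\lambda'}$. Give $\mathcal I$ the Euclidean norm $|g|=\|\nabla u^g_\gamma\|_{B_{r_0+\varepsilon}}$; it is a norm by unique continuation. Fix $g$ with $|g|=1$ and write $u=u^g_\gamma$.

The field $\widetilde F=\nabla u+G_1(k\nabla u)$ is the gradient of a harmonic function in $B_r$. For $4\le t\le r$, its norm on $B_t$ is within a factor $2$ of that of $\nabla u$. The function $\log\|\widetilde F\|_{B_t}$ is increasing and convex in $\log t$. By (5), it grows by at most $2\lambda+2$ on $[4,r]$. Its slope for $t\le r_0+\varepsilon$ is therefore at most $C\lambda^2$, which gives $\|\nabla u\|_{B_{r_0}}\ge c$.

Comparing $u$ with a Lipschitz extension of its trace gives $\|\nabla u\|_{B_{r_0}}\le C\max_{\partial B_{r_0}}|\nabla u|$. Hence $|\nabla u(x)|\ge c$ at some $x\in\partial B_{r_0}$. On $B(x,\varepsilon/2)$ we have $|\nabla^2u|\le C\varepsilon^{-1-d/2}$. So Lemma 2 applies to $F=\nabla u/|\nabla u(x)|$ with $\ell=\lambda^{-C}\le\varepsilon/2$. It shows that
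$$A_gh=\Pi G_\sigma(h\nabla u^g_\gamma)$$
has $3M$ singular values at least $\theta=\lambda^{-C_2N}$, on a finite-dimensional space of functions supported in the shell $\big||x|-r_0\big|<\varepsilon$.

Choose a $\delta'^2$-net of the unit sphere of $\mathcal I$ with at most $(3/\delta'^2)^M$ points. Let $h$ be a standard Gaussian vector in the sum of the spaces belonging to the net points, and put $\gamma'=\gamma+\delta'h$.

Suppose $\|h\|_s\le C_*/2$. Then $\|\gamma'-\sigma\|_s\le C_*\delta'$, and (2) gives, for all $g$,
$$\|\nabla u^g_{\gamma'}\|_{B_{r_0+\varepsilon}}\le2|g|,\qquad\|\Pi\nabla u^g_{\gamma'}-\Pi\nabla u^g_\gamma+\delta'A_gh\|\le C_3\delta'^2|g|.\tag{6}$$

For each net point $g$, the vector $A_gh$ has $3M$ independent Gaussian coordinates with standard deviations at least $\theta$. Hence
$$\Pr\big(\|\Pi\nabla u^g_\gamma-\delta'A_gh\|\le(C_3+4)\delta'^2\big)\le(C\delta'/\theta)^{3M}.$$
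The union of these events has probability at most $(C\delta'/\theta^3)^M$. This is less than $1/2$ if $C_1=3C_2+1$ and $C_0$ is large.

Choose $h$ outside this union with $\|h\|_s\le C_*/2$. By (6), $\|\Pi\nabla u^g_{\gamma'}\|\ge4\delta'^2$ on the net. The map $g\mapsto\Pi\nabla u^g_{\gamma'}$ has norm at most $2$, so for all $g$,
$$\|\Pi\nabla u^g_{\gamma'}\|\ge2\delta'^2|g|\ge\delta'^2\|\nabla u^g_{\gamma'}\|_{B_{r-1/\lambda}}.\qquad∎$$

*Proof of Proposition 1.* The map $g\mapsto\nabla u^g_\sigma|_{B_1}$ is injective by unique continuation. Since $\mathcal I$ is finite-dimensional, $\sigma$ is $(e^{-\lambda},6)$-good for all large $\lambda$. Start with such a $\lambda$, large enough for Lemma 3 to apply, and iterate while $C_1N\log\lambda\le\lambda/2$.

Each step at least halves $\lambda$ and keeps it at least $N$. The total loss of radius is therefore at most $2/N$, however large the initial value was. The process stops with $\lambda<2C_1N\log\lambda$, so $N\le\lambda\le CN\log N$. The final conductivity is $\gamma_*$. ∎

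### 3.3 Making the derivative surjective

Products of gradients of harmonic polynomials satisfy many linear relations. We now construct one perturbation that destroys all of them to first order. For $K\in L^1(B_1)$, put
$$\|K\|_*=\sup\Big\{\int Kh:\ h\in C_c^\infty(B_1),\ \|h\|_s\le1\Big\}.$$

**Lemma 4.** *For each even $n\ge2$ there is $h_0\in C_c^\infty(B_1)$, with $\|h_0\|_s\le n^{Cn}$, that has the following properties.*

*(i) For every harmonic polynomial $v$ of degree at most $n$, the equation $\Delta\dot v=-\nabla\cdot(h_0\nabla v)$ has a solution $\dot v\in C_c^\infty(B_1)$.*

*(ii) Let $v_i$ be finitely many harmonic polynomials of degree at most $n/2$, and let $c_i\in\mathbb R$. Put*
$$K_0=\sum_i c_i|\nabla v_i|^2,\qquad K_1=2\sum_i c_i\nabla v_i\cdot\nabla\dot v_i,\qquad Q(x,y)=\sum_i c_i\nabla v_i(x)\otimes\nabla v_i(y).$$
*Then $\|K_0+\tau K_1\|_*\ge\tau\,n^{-Cn}\|Q\|_{B_1\times B_1}$ for $0<\tau\le1$.*

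*Proof.* Choose disjoint balls of radius $c/n$ in $B_1$: one ball $D_0$, and one ball $D_\omega$ for each $\omega\in\{1,\dots,n+1\}^d$. Let $\chi_\omega\in C_c^\infty(D_\omega)$ equal $1$ on the concentric half ball $D'_\omega$. Rescaling a Gevrey cutoff, we may assume that its derivatives up to order $2n+s$ are bounded by $n^{Cn}$. With $\xi=\omega/|\omega|^2$, define
$$\phi=\sum_\omega\chi_\omega|\xi|^{-2n}e^{\xi\cdot x},\qquad h_0=\Delta^n\phi,\qquad\dot v=\frac12\sum_{j=1}^n(-2)^j\,\nabla^j\Delta^{n-j}\phi:\nabla^jv.$$
The colon denotes full contraction of tensors.

For harmonic $v$ and smooth $\psi$,
$$\Delta(\nabla^j\psi:\nabla^jv)=\nabla^j\Delta\psi:\nabla^jv+2\nabla^{j+1}\psi:\nabla^{j+1}v.$$
The sum for $\Delta\dot v$ therefore telescopes. Since $\nabla^{n+1}v=0$, it equals $-\nabla h_0\cdot\nabla v$. This proves (i). On $D'_\omega$ the formulas reduce to
$$h_0=e^{\xi\cdot x},\qquad\dot v=\frac12e^{\xi\cdot x}\sum_{j=1}^n(-2\omega\cdot\nabla)^jv.\tag{7}$$

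For (ii), write $A\preceq B$ for $A\le n^{Cn}B$. For a polynomial $f$, let $|f|_1$ be the sum of the absolute values of its coefficients. In degree at most $n$, this norm is equivalent up to factors $n^{Cn}$ to the $C^s(B_1)$ norm, and to the $L^2$ norm on any ball of radius at least $c/n$ in $B_1$.

Put $p(x,y)=\sum_i c_iv_i(x)v_i(y)$ and $\pi(x)=p(x,x)$, so that $\Delta\pi=2K_0$. Let $2H$ be the harmonic polynomial that agrees with $\pi$ on $\partial B_1$; its degree is at most $n$. Adjoin $H-1$ and $H+1$ to the $v_i$, with coefficients $\frac12$ and $-\frac12$. This leaves $K_0$, $K_1$ and $Q$ unchanged, and subtracts $H(x)+H(y)$ from $p$. Now $\pi$ vanishes on $\partial B_1$, and the maximum principle gives $|\pi|_1\preceq|K_0|_1$.

Let $E=\|K_0+\tau K_1\|_*$. Since $K_1=0$ on $D_0$, testing against $K_0$ times a cutoff supported in $D_0$ gives $|K_0|_1\preceq E$.

Next define
$$S(x,\omega)=\sum_{j=1}^n(-2\omega\cdot\nabla_y)^jp(x,y)\big|_{y=x}.$$
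We have $2\nabla v\cdot\nabla\dot v=\Delta(v\dot v)+v\nabla h_0\cdot\nabla v$. With (7), this gives on $D'_\omega$
$$2e^{-\xi\cdot x}K_1=(|\xi|^2+2\xi\cdot\nabla+\Delta)S(\cdot,\omega)+\xi\cdot\nabla\pi=:f_\omega.$$
The function $f_\omega$ is a polynomial of degree at most $n$. Test against $e^{-\xi\cdot x}f_\omega$ times a cutoff supported in $D'_\omega$, and use the bound on $K_0$. This gives $\tau|f_\omega|_1\preceq E$.

The operator $2\xi\cdot\nabla+\Delta$ lowers degrees and has norm at most $Cn^2$ for $|\cdot|_1$. Also $|\xi|\ge c/n$. So $|\xi|^2+2\xi\cdot\nabla+\Delta$ is inverted by a Neumann series with at most $n+1$ terms, and $\tau|S(\cdot,\omega)|_1\preceq E$ at every grid point $\omega$.

As a function of $\omega$, $S$ is a polynomial of degree at most $n$. Lagrange interpolation in each coordinate gives the same bound for its coefficients. The coefficient of $\omega^\alpha$, for $\alpha\ne0$, is $(-2)^{|\alpha|}\frac{|\alpha|!}{\alpha!}\partial_y^\alpha p(x,x)$. Taylor's formula
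$$p(x,y)=\pi(x)+\sum_{\alpha\ne0}\partial_y^\alpha p(x,x)\frac{(y-x)^\alpha}{\alpha!}$$
now gives $\tau|p|_1\preceq E$. Since $Q=\nabla_x\nabla_yp$, (ii) follows. ∎

From now on give $\mathcal I$ the norm $|g|=\|\nabla u^g_{\gamma_*}\|_{B_4}$. Let $\mathcal S$ be the space of symmetric forms on $\mathcal I$, with the Hilbert–Schmidt norm.

**Proposition 2.** *There is $\gamma_0$ with $\gamma_0-\gamma_*\in C_c^\infty(B_1)$ and $\|\gamma_0-\gamma_*\|_s\le e^{-N}$, such that $R'_{\gamma_0}$ has a linear right inverse $L:\mathcal S\to C_c^\infty(B_1)$ with $\|Lt\|_s\le N^{CN}\|t\|$.*

*Proof.* Put $n=20N$, $\rho=N^{-C_4}$ and $\tau=\rho^{5N}$, and define
$$\gamma_0=\gamma_*+\tau h_0(\cdot/\rho).$$
The constant $C_4$ will be large, and the factors $n^{Cn}$ below do not depend on it. In particular $\|\gamma_0-\gamma_*\|_s\le\rho^{5N-s}n^{Cn}\le e^{-N}$.

For $g\in\mathcal I$, the function $u=u^g_{\gamma_*}$ is harmonic in $B_2$. Let $v^g$ be the Taylor polynomial of degree $10N$ of $\rho^{-1}u(\rho\,\cdot)$. Orthogonality of homogeneous components and (4) give
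$$\|(\nabla u)(\rho\,\cdot)-\nabla v^g\|_{B_1}\le\rho^{10N}|g|,\qquad\rho^{2N}|g|\le\|\nabla v^g\|_{B_1}\le|g|.\tag{8}$$

The corrector $\dot v^g$ has compact support, and $\gamma_*=1$ on $B_\rho$. Hence, for every device,
$$-G_{\gamma_*}\big((h_0\nabla v^g)(\cdot/\rho)\big)=(\nabla\dot v^g)(\cdot/\rho).$$
Using both identities in (2), and $\tau^2=\rho^{10N}$, we obtain
$$\|(\nabla u^g_{\gamma_0})(\rho\,\cdot)-\nabla v^g-\tau\nabla\dot v^g\|_{B_1}\le n^{Cn}\rho^{10N}|g|.\tag{9}$$

A linear functional of norm one on $\mathcal S$ has the form $t\mapsto\sum_i c_it(g_i,g_i)$, where the $g_i$ are orthonormal and $\sum c_i^2=1$. Apply Lemma 4 to $v_i=v^{g_i}$. The lower bound in (8) gives $\|Q\|_{B_1\times B_1}\ge\rho^{4N}$. We also have $\sum|c_i|\le M\le N^{d-1}$ and $\|\nabla\dot v_i\|_{B_1}\le n^{Cn}$. So (9) yields
$$\Big\|\sum_ic_i|(\nabla u^{g_i}_{\gamma_0})(\rho\,\cdot)|^2\Big\|_*\ge n^{-Cn}\rho^{9N}-n^{Cn}\rho^{10N}\ge\rho^{10N},$$
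provided that $C_4$ is large.

Undo the scaling. Every unit functional on $\mathcal S$ has supremum at least $\theta=\rho^{10N+s+d}$ on the convex set
$$\{R'_{\gamma_0}[h]:\ h\in C_c^\infty(B_\rho),\ \|h\|_s\le1\}.$$
This set therefore contains the open ball of radius $\theta$ in $\mathcal S$. Choosing preimages of an orthonormal basis gives $L$, with norm at most $2M/\theta$. ∎

### 3.4 Exact cancellation

Let $\Theta=N^{C_5N}$, with $C_5\ge1$, be a bound for the norm of $L$. We now fix the integer in Lemma 1 as $m=\lceil4\log_4\Theta\rceil$. Then $m\le CN\log N$ and $4^{-m}\le\Theta^{-4}$. The choice is not circular, because $C_5$ does not depend on $k$.

For $t\in\mathcal S$ with $\|t\|\le\Theta^{-3}$, put
$$\Psi(t)=R_{\gamma_0-2k+Lt}-R_{\gamma_0}.$$
All conductivities involved differ from $\gamma_*$ only in $B_4$, and by at most $1/2$. By (2), their potentials satisfy $\|\nabla u^g\|_{B_4}\le2|g|$.

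On $B(3e_1,1)$, the conductivities $\gamma_0+Lt$ and $\gamma_0-2k+Lt$ equal $1+k$ and $1-k$. So (3) and Lemma 1 give
$$\|R_{\gamma_0-2k+Lt}-R_{\gamma_0+Lt}\|\le CM\Theta^{-4}.$$
By (2) and (3),
$$\|R_{\gamma_0+Lt}-R_{\gamma_0}-t\|\le CM\|Lt\|_\infty^2\le CM\Theta^{-4}.$$
For large $C_0$, it follows that
$$\|\Psi(t)-t\|\le\tfrac12\Theta^{-3}.\tag{10}$$
Brouwer's theorem gives a fixed point of $t\mapsto t-\Psi(t)$, that is, a zero of $\Psi$.

For this $t$, put $\gamma_1=\gamma_0-2k+Lt$. Then $R_{\gamma_1}=R_{\gamma_0}$, and both conductivities belong to $\Gamma^s$ when $C_0$ is large. The supports of $k$ and $Lt$ are disjoint, so
$$\|\gamma_0-\gamma_1\|_\Omega\ge2\|k\|_\Omega\ge c(N\log N)^{-s}.$$
This proves Theorem 1. ∎

**Remark 1.** The pair may instead be taken piecewise polynomial, hence piecewise analytic as in [1]. Replace $\gamma_0-1$, $k$ and the images under $L$ of a basis by compactly supported splines that are sufficiently close in $\|\cdot\|_s$. Then (10) holds without the factor $\frac12$, which suffices. The pair depends on the array, so there is no conflict with [12], where the array is chosen after the family.

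## 4 An Electrode Array and Network Attaining the Exponent

In this section and the next, all electrodes have one fixed contact impedance $z>0$. Constants may now also depend on $a$, $\Omega$ and $\Omega'$.

**Theorem 2.** *Let $s>d/2+4$. For every $M\ge2$, there are an array of at most $M$ electrodes and a ReLU DeepONet with $P\le CM^{d/(d-1)}$ whose error on $\Gamma^s$ is at most $CM^{-s/(d-1)}$.*

*Proof.* Fix $y_0\in\partial\Omega$. For $y\in\partial\Omega$, let $F_y$ be the gradient of the harmonic function with Neumann data $\delta_y-\delta_{y_0}$. These fields are uniformly bounded near $\Omega'$ and depend continuously on $y$ there. In the continuum model, $\nabla u_1^g=\int g(y)F_y\,dS(y)$ for mean-free $g$.

Partition $\Omega'$ into a fixed number of sufficiently small pieces. On each piece, replace $F_y$ by a Taylor polynomial of degree $n$, and call the result $TF_y$. Then $\|F_y-TF_y\|_{\Omega'}\le C2^{-n}$. The Taylor polynomials are harmonic, so the $TF_y$ span a space of dimension $J\le Cn^{d-1}$.

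Choose $y_1,\dots,y_J$ to maximize the volume spanned by $TF_{y_1},\dots,TF_{y_J}$. By Cramer's rule, $TF_y=\sum_j c_j(y)TF_{y_j}$ with $|c_j|\le1$. For mean-free $g\in L^2(\partial\Omega)$, put $I_j(g)=\int c_jg\,dS$ and $I_0(g)=-\sum_{j\ge1}I_j(g)$. Then
$$\Big\|\nabla u^g_1-\sum_jI_j(g)F_{y_j}\Big\|_{\Omega'}\le CJ2^{-n}\|g\|_{\partial\Omega}.\tag{11}$$

Place electrodes of equal small area at $y_0,\dots,y_J$. For $h=\gamma-1$, equations (2) and (3) give
$$(R_\gamma-R_1)(g,g')=-\big\langle(h-hG_\gamma h)\nabla u_1^g,\nabla u_1^{g'}\big\rangle,$$
both in the CEM and in the continuum model. Take the electrodes sufficiently small. By (11) and Lemma 6, the relative CEM data for the currents $I(g),I(g')$ then differ from $\langle g',(\Lambda_\gamma-\Lambda_1)g\rangle$ by at most $CJ2^{-n}\|g\|_{\partial\Omega}\|g'\|_{\partial\Omega}$, uniformly on $\Gamma^s$.

Equal electrode data therefore imply $\|\Lambda_{\gamma_0}-\Lambda_{\gamma_1}\|_{L^2\to L^2}\le CJ2^{-n}$. Take $n=C'N$ with $C'$ large. Lemma 7 gives $\|\gamma_0-\gamma_1\|_\Omega\le CN^{-s}$.

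The set $\Gamma^s$ is compact in $L^\infty$, and the data are continuous on it. So the same bound, with a larger constant, holds whenever the data differ by less than some $\kappa>0$. Cover the set of data by finitely many $\kappa$-balls centered at the data of conductivities $\gamma_i\in\Gamma^s$, and let $\pi_i$ be a subordinate partition of unity. By Jackson's theorem, there are polynomials $p_i$ of degree at most $N$ with $\|p_i-\gamma_i\|_\Omega\le CN^{-s}$.

The continuous map $X\mapsto\sum_i\pi_i(X)p_i$ has error at most $CN^{-s}$ and takes values in a space of dimension $P\le CN^d$. Approximate its coordinates and a basis of that space uniformly by ReLU networks. Finally, choose $N$ of order $M^{1/(d-1)}$. ∎

Together, Theorems 1 and 2 bound the least number $M(\epsilon)$ of electrodes that allows error $\epsilon$. For $s>d/2+4$ and small $\epsilon$,
$$c\,\frac{\epsilon^{-(d-1)/s}}{\log^{d-1}(1/\epsilon)}\le M(\epsilon)\le C\,\epsilon^{-(d-1)/s}.$$

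## 5 Comparison with the Linearized Problem

**Theorem 3.** *For every $s\ge1$ and $M\ge2$, there is an array of at most $M$ electrodes with the following property. If $h$ is supported in $\Omega'$ and $R_1'[h]=0$, then*
$$\|h\|_\Omega\le CM^{-2s/d}\|h\|_s.$$

*Proof.* Let $m=\lfloor d/2\rfloor$, and let $n=\nu^2\ge4$ be a perfect square. Choose linear coordinates $\zeta=(\alpha,\beta,\tau)$ on $\mathbb C^d$, with $\alpha,\beta\in\mathbb C^m$, in which $\zeta\cdot\zeta=\alpha\cdot\beta+\tau^2$. If $d$ is even, omit the last coordinate and set $\tau=0$ below. For $T>0$, put
$$A=\Big\{\Big(T\alpha,-\frac{\tau^2e_1}{T\alpha_1},\tau\Big):\ \alpha\in\{1,\dots,n\}^m,\ \tau\in\{1,\dots,\nu\}\Big\},$$
$$B=\Big\{\Big(-\frac{\tau^2e_1}{T\beta_1},T\beta,\tau\Big):\ \beta\in\{1,\dots,n\}^m,\ \tau\in\{0,\nu,\dots,(\nu-1)\nu\}\Big\}.$$
Each set consists of $n^{d/2}$ vectors with $\zeta\cdot\zeta=0$.

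After the first $2m$ coordinates are divided by $T$, the sumset $A+B$ converges to the grid $\{1,\dots,n\}^d$ as $T\to\infty$. So for a fixed large $T$, no nonzero polynomial of degree less than $n$ vanishes on $A+B$. For each multi-index $\kappa$ with $|\kappa|<n$, there are then numbers $c_\zeta$ such that $\sum_{\zeta\in A+B}c_\zeta f(\zeta)=\partial^\kappa f(0)$ for all such polynomials $f$. Consequently
$$t^{-|\kappa|}\sum_{\zeta\in A+B}c_\zeta e^{t\zeta\cdot x}\longrightarrow x^\kappa\qquad(t\to0),$$
locally uniformly with all derivatives.

The real and imaginary parts of $e^{t\zeta\cdot x}$, for $\zeta\in A\cup B$, are at most $4n^{d/2}$ harmonic functions $u_i$. We have $\Delta(u_iu_j)=2\nabla u_i\cdot\nabla u_j$, and $\Delta$ maps polynomials of degree at most $n-1$ onto those of degree at most $n-3$. Hence, for small $t$,
$$\operatorname{dist}_{L^2(\Omega')}\big(p,\ \operatorname{span}\{\nabla u_i\cdot\nabla u_j\}\big)\le\tfrac14\|p\|_{\Omega'}\qquad\text{whenever }\deg p\le n-3.\tag{12}$$

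It remains to realize the $u_i$ by electrodes. The Neumann data of $u_i$ are a multiple of $\mu_i-\mu_0$, where $\mu_0$ is normalized surface measure and $\mu_i$ is a probability measure. Approximate all these measures weakly by finitely supported probability measures with disjoint supports. Join the atoms of each measure by an arc. The arcs can be taken disjoint, because $\partial\Omega$ is connected and has dimension at least two.

Thicken the arcs to electrodes of equal small area, with nearly all the area placed around the atoms in the required proportions. By Lemma 6, sufficiently good approximations give CEM potentials that satisfy (12) with $\frac12$ in place of $\frac14$.

Suppose $R_1'[h]=0$, and let $p$ be the $L^2(\Omega')$ projection of $h$ onto polynomials of degree at most $n-3$. Then $\|p\|_{\Omega'}^2=\langle h,p\rangle\le\frac12\|h\|_{\Omega'}\|p\|_{\Omega'}$. By Jackson's theorem,
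$$\|h\|_{\Omega'}\le2\|h-p\|_{\Omega'}\le Cn^{-s}\|h\|_s.$$
We used at most $4n^{d/2}+1$ electrodes, so we may take $n$ of order $M^{2/d}$. ∎

## 6 Conclusion

In three dimensions, no choice of electrodes, branch network or trunk network gives a worst-case error on $\Gamma^s$ of smaller order than $(\sqrt M\log M)^{-s}$. The linearized problem allows $M^{-2s/3}$. Counting measurements, or analyzing the sensitivity matrix at the homogeneous background, can therefore overestimate the achievable resolution by a power of $M$. At a given accuracy, $P$ trunk functions suffice while the electrode matrix must have about $P^{4/3}$ entries, up to logarithms.

The bounds concern worst-case errors and arrays fixed before measuring. Two questions remain open here: whether the factor $\log M$ in Theorem 1 can be removed, and whether Theorem 2 holds for $s\le d/2+4$.

## 7 Appendix

**Lemma 5.** *Let $w$ be a homogeneous harmonic polynomial of degree $j\ge1$, orthogonal to all such polynomials annihilated by $\partial_1$. Then $\|\partial_1w\|^2\ge j^{-1}\|\nabla w\|^2$ in every radially weighted $L^2$ norm.*

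*Proof.* Rotation-invariant inner products on harmonic polynomials of one degree are proportional. We may therefore use the Fischer product $\langle f,g\rangle=f(\partial)g(0)$, for which multiplication by $x_i$ is adjoint to $\partial_i$.

On harmonic polynomials, the adjoint of $\partial_1$ sends $q$ of degree $j-1$ to the harmonic projection of $x_1q$, namely $x_1q-|x|^2\partial_1q/(d+2j-4)$. Its squared norm is
$$\|q\|^2+\Big(1-\frac2{d+2j-4}\Big)\|\partial_1q\|^2\ge\|q\|^2,$$
where $\partial_1q=0$ if $j=1$. Thus $\|\partial_1w\|\ge\|w\|$ on the orthogonal complement of the kernel. Euler's identity gives $\|\nabla w\|^2=j\|w\|^2$. ∎

The next lemma is a qualitative variant of the point electrode limit in [11]. The fields $F_y$ are those of Section 4.

**Lemma 6.** *Consider a sequence of arrays with fixed $M$ and $z$, whose electrodes have a common area $\varepsilon\to0$. Suppose that $\varepsilon^{-1}\mathbf 1_{E_m}\to\mu_m$ weakly as measures. Then $G_\gamma$ converges in norm to its continuum counterpart, uniformly over $\gamma\ge1/2$. Moreover,*
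$$\nabla u_1^{g_I}\to\sum_mI_m\int F_y\,d\mu_m(y)\qquad\text{in }L^2(\Omega').$$

*Proof.* The trace map is bounded from $H^1(\Omega)$ to $L^p(\partial\Omega)$ for some $p>2$. Hence $\|b\|\to0$, which proves the first claim.

The Neumann data of $u=u_1^{g_I}$ are $g_I-z^{-1}\sum_m\mathbf 1_{E_m}(u-\bar u_m)$. Since $\|\nabla u\|_\Omega\le C\|g_I\|_{\partial\Omega}\le C\varepsilon^{-1/2}$, the second term has $L^1$ norm at most $C\varepsilon^{1/2}b(u,u)^{1/2}\le C\|b\|^{1/2}$. So the Neumann data converge weakly to $\sum I_m\mu_m$, with bounded total variation. The second claim follows from the continuity of $y\mapsto F_y$. ∎

The last lemma follows Alessandrini's method [3]. Stability exponents that grow with smoothness were obtained in other norms by Novikov [18]. We include the short proof of the form we need.

**Lemma 7.** *Let $s>d/2+4$, let $\gamma_0,\gamma_1\in\Gamma^s$, and put $\eta=\|\Lambda_{\gamma_0}-\Lambda_{\gamma_1}\|_{L^2\to L^2}$. For all $N\ge C$,*
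$$\|\gamma_0-\gamma_1\|_\Omega\le e^{CN}\eta+CN^{-s}.$$

*Proof.* Put $w_i=\sqrt{\gamma_i}$, $q_i=\Delta w_i/w_i$ and $v=q_0-q_1$. We use the solutions of Sylvester and Uhlmann [21]. If $\zeta\cdot\zeta=0$ and $|\zeta|\ge C$, then $\Delta\psi=q_i\psi$ has a solution $\psi=e^{\zeta\cdot x}(1+r)$ in a fixed ball containing $\overline\Omega$, with $\|r\|_{H^{s-2}}\le C/|\zeta|$.

Let $|\xi|\le N$. Since $d\ge3$, there are such vectors $\zeta_0,\zeta_1$, of size comparable to $N$, with $\zeta_0+\zeta_1=-i\xi$. Green's formula gives
$$\Big|\int v\,\psi_0\psi_1\Big|=\big|\langle\partial_\nu\psi_0,(\Lambda_{\gamma_1}-\Lambda_{\gamma_0})\partial_\nu\psi_1\rangle\big|\le e^{CN}\eta.$$
On $\Omega'$ we have $\psi_0\psi_1=e^{-i\xi\cdot x}(1+r_\xi)$, where $r_\xi$ has an extension with $H^{s-2}(\mathbb R^d)$ norm at most $C/N$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. By Cauchy–Schwarz,
$$|\hat v(\xi)|^2\le e^{CN}\eta^2+CN^{-2}\int\langle\xi-\xi'\rangle^{4-2s}|\hat v(\xi')|^2\,d\xi'.$$

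Multiply by $\langle\xi\rangle^{-4}\le4\langle\xi-\xi'\rangle^4\langle\xi'\rangle^{-4}$ and integrate over $|\xi|\le N$. The resulting kernel is integrable because $2s-8>d$. For $|\xi|>N$, use $\|v\|_{H^{s-2}}\le C$. We obtain
$$\|v\|_{H^{-2}}^2\le e^{CN}\eta^2+CN^{-2}\|v\|_{H^{-2}}^2+CN^{-2s},$$
and the middle term is absorbed for large $N$.

Finally, $w=w_0-w_1$ is supported in $\Omega'$ and satisfies $(\Delta-q_0)w=vw_1$. Solve $(\Delta-q_0)\varphi=w$ with zero Dirichlet data. This is a conductivity equation for $\varphi/w_0$, so $\|\varphi\|_{H^2}\le C\|w\|_\Omega$. Hence
$$\|w\|_\Omega^2=\int vw_1\varphi\le C\|v\|_{H^{-2}}\|w\|_\Omega,$$
which proves the lemma. ∎
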